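\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\VEC}{Vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Avg}{Avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\ts}{\bm{\theta}^*}
\newcommand{\hth}{\widehat{\bm{\theta}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}

\begin{document}

\title{\bf Short Proofs for the Covariance Estimators of the ROOT-SGD Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
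\maketitle

\begin{abstract}
Statistical inference from streaming data needs a measure of uncertainty that can be updated online.
For the Recursive One-Over-T SGD (ROOT-SGD) algorithm, Luo, Huo and Mei proposed a plug-in covariance estimator and a Hessian-free estimator.
Their main theorem states that the plug-in estimator has error $\cO(1/\sqrt t)$ after $t$ samples.
Its proof combines a long perturbation analysis with a mean-square bound imported from earlier work.
We give a short proof that starts from the definition of the algorithm.
One scalar recursion yields the mean-square bound, and one matrix identity replaces the perturbation analysis.
The estimator is unchanged, the step size condition is weaker, and the dependence on the dimension is at least as good.
The same approach gives a short proof of their limit theorem for the Hessian-free estimator, without fourth moments.
\end{abstract}

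\section{Introduction}

Many statistical parameters are defined as minimizers of an expected loss.
Given a loss $f(\bt;\bx)$ and a data distribution $\mathcal{P}$, the target is
\[
\ts=\arg\min_{\bt\in\mathbb{R}^p}F(\bt),\qquad F(\bt):=\E_{\bx\sim\mathcal{P}}f(\bt;\bx).
\]
In \textit{online learning}, the i.i.d.\ samples $\bx_1,\bx_2,\ldots$ are seen one at a time and are not stored.
Both the estimate of $\ts$ and its uncertainty must then be updated recursively.

The ROOT-SGD algorithm \citep{li2022root} produces an estimate $\hth_t$ with $\sqrt t(\hth_t-\ts)\stackrel{d}{\to}\mathcal{N}(0,\Sigma)$, where $\Sigma$ is unknown.
\citet{luo2022} constructed a thresholded plug-in estimator $\widetilde\Sigma_t$ of $\Sigma$.
Their main theorem is the bound
\begin{equation}\label{eq:original}
\E\|\Sigma-\widetilde\Sigma_t\|_F\lesssim\left[\|S\|_FC_p^2+\sqrt p\,C_p^4\right]/\sqrt t,
\end{equation}
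where $S$ is the gradient covariance at $\ts$ and $C_p$ collects the regularity constants.
Their second theorem gives the limiting distribution of a Hessian-free statistic.

We give a simpler proof of \eqref{eq:original}, based on two observations.
The first concerns the algorithm.
Multiply its gradient estimate and the error of that estimate by $t$, and add their second moments.
This sum satisfies a closed one-step inequality, which gives the mean-square convergence rate at once.
The second concerns the estimator.
The vectorized covariance is a product of three factors, and thresholding bounds the first two on every sample path.
We can therefore replace the factors one at a time, with no exceptional events.
What remains is to bound three sample averages.
We also prove the second theorem by the same rescaling.

\subsection{Existing Proofs and Techniques}\label{sec:existing}
This section describes the earlier arguments and what we take from them.

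The first line of work is on the \textit{convergence of the iterates}.
\citet{li2022root} proved the mean-square bound and the asymptotic normality of ROOT-SGD.
We use their observation that the rescaled gradient error is a martingale.
We also use their auxiliary linear Markov chain, which comes from linear stochastic approximation \citep{mou2020}.
The contraction of a recursive gradient estimate under strong convexity goes back to SARAH \citep{nguyen2017}.
Potentials that add a gradient error to the objective value are standard for the related STORM algorithm \citep{cutkosky2019}.
\citet{jiang2026} give a short proof of this kind with an $\cO(1/t)$ rate.
It assumes uniformly bounded noise variance and a step size proportional to the momentum weight, so it does not cover our setting.

The second line of work is on the \textit{plug-in} estimator.
For averaged SGD, \citet{chen2020} introduced a thresholded plug-in estimator, which \citet{luo2022} extended to ROOT-SGD.
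Following these works, we compare each empirical average with the same average evaluated at $\ts$.
Our bound on the thresholding error is the one that \citet{luo2022} use for one of their two matrices.
Lemma \ref{lem:average} is the fourth-moment case of a classical trace argument; see \citet{tropp2016}.

The third line of work is on \textit{random scaling} \citep{kiefer2000,lee2022}.
From it we take the passage from a functional central limit theorem to a pivotal statistic.
We know of no proof of the two theorems of \citet{luo2022} other than the original one.

\subsection{Overview of the ROOT-SGD Algorithm}
Fix a starting point $\hth_0$, a step size $\eta>0$ and a burn-in period $B$.
The algorithm sets $\bm v_1=\nabla f(\hth_0;\bx_1)$ and iterates
\begin{equation}\label{eq:algo}
\bm v_i=\nabla f(\hth_{i-1};\bx_i)+\frac{i-1}{i}\bigl(\bm v_{i-1}-\nabla f(\hth_{i-2};\bx_i)\bigr),
\qquad
\hth_i=\begin{cases}\hth_{i-1},&i<B,\\ \hth_{i-1}-\eta\bm v_i,&i\ge B.\end{cases}
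\end{equation}
To describe the asymptotic covariance, write $\bg=\nabla f(\ts;\bx)$, $H=\nabla^2f(\ts;\bx)$ and
\[
A=\nabla^2F(\ts),\qquad S=\E[\bg\bg^T],\qquad P=\E[H\otimes H].
\]
Then $\Sigma$ and the auxiliary matrix $\Lambda$ are defined by
\begin{equation}\label{eq:sigma}
\Sigma=A^{-1}\bigl(S+\E[(H-A)\Lambda(H-A)]\bigr)A^{-1},
\qquad
\Lambda A+A\Lambda-\eta\,\E[H\Lambda H]=\eta S.
\end{equation}
Since $\E H=A$, these equations give $\Sigma=\eta^{-1}(A^{-1}\Lambda+\Lambda A^{-1})-\Lambda$.

\subsection{Convergence of ROOT-SGD in Mean Square}
The main theorem needs only one fact about the iterates.
It holds when $F$ is $\gamma$-strongly convex and $L_1$-smooth, and the gradient noise is $L_2$-Lipschitz in mean square with variance $\sigma_1^2$ at $\ts$.
These are Assumptions \ref{ass:convex}--\ref{ass:noise} in Section \ref{sec:conv}.
Throughout the paper, we take
\begin{equation}\label{eq:step}
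\eta\le\min\left\{\frac1{L_1},\frac{\gamma}{6L_2^2}\right\},\qquad B\ge\frac{8}{\gamma\eta}.
\end{equation}

\begin{proposition}\label{prop:mse}
Under Assumptions \ref{ass:convex}--\ref{ass:noise} and \eqref{eq:step}, for every $t\ge B$,
\[
\gamma^2\,\E\|\hth_t-\ts\|_2^2\le\E\|\nabla F(\hth_t)\|_2^2\le\frac{36\sigma_1^2}{t}+\frac{12B^2\|\nabla F(\hth_0)\|_2^2}{t^2}.
\]
\end{proposition}
Up to numerical constants, this is the bound of \citet{li2022root} that the original proof quotes.
We prove it in Appendix \ref{app:mse}.

\textbf{Notations and Paper Organization.}
We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\E\|X\|_2^2)^{1/2}$.
The Kronecker product and the vectorization satisfy $\|X\otimes Y\|_2=\|X\|_2\|Y\|_2$ and $\VEC(XYZ)=(Z^T\otimes X)\VEC(Y)$.
The samples up to time $t$ generate the $\sigma$-field $\cF_t$.
Constants hidden in $\lesssim$ and $\cO(\cdot)$ do not depend on $t$.

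Section \ref{sec:plug} states the main theorem, Section \ref{sec:free} treats the Hessian-free estimator, and Section \ref{sec:disc} concludes.
The whole proof of the main theorem is in Appendices \ref{app:mse} and \ref{app:plug}.
Appendices \ref{app:prelim} and \ref{app:free} prove the second theorem, and Appendix \ref{app:compare} compares our proofs with the original ones.

\section{The Plug-in Estimator and Its Convergence}\label{sec:plug}
This section recalls the estimator of \citet{luo2022} and states its error bound.

\subsection{The Plug-in Estimator with Thresholding}

\paragraph{Plug-in Step.}
Let $\widehat{\bg}_i=\nabla f(\hth_{i-1};\bx_i)$ and $\widehat H_i=\nabla^2f(\hth_{i-1};\bx_i)$.
For $t>B$, let $\Avg$ stand for $\frac1{t-B}\sum_{i=B+1}^t$.
The estimators of $A$, $S$ and $P$ are
\[
\widehat A_t=\Avg\widehat H_i,\qquad
\widehat S_t=\Avg\widehat{\bg}_i\widehat{\bg}_i^T,\qquad
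\widehat P_t=\Avg(\widehat H_i\otimes\widehat H_i).
\]

\paragraph{Thresholding Step.}
Obtain $\widetilde A_t$ from $\widehat A_t$ by replacing each eigenvalue $\lambda$ with $\max(\lambda,\delta)$.
Obtain $\widetilde P_t$ from $\widehat P_t$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,\delta')$.
The estimator $\widetilde\Sigma_t$ is given by
\begin{equation}\label{eq:estimator}
\begin{aligned}
\VEC(\widetilde\Lambda_t)&=\eta\bigl(\widetilde A_t\otimes I+I\otimes\widetilde A_t-\eta\widetilde P_t\bigr)^{-1}\VEC(\widehat S_t),\\
\widetilde\Sigma_t&=\eta^{-1}\bigl(\widetilde A_t^{-1}\widetilde\Lambda_t+\widetilde\Lambda_t\widetilde A_t^{-1}\bigr)-\widetilde\Lambda_t.
\end{aligned}
\end{equation}

\subsection{Convergence of the Plug-in Estimator}\label{sec:conv}
The loss is twice differentiable in $\bt$, and $\varepsilon(\bt;\bx)=\nabla f(\bt;\bx)-\nabla F(\bt)$ denotes the gradient noise.
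We use the first four of the six assumptions of \citet{luo2022}.

\begin{assumption}[Strong convexity and smoothness]\label{ass:convex}
The function $F$ is twice continuously differentiable, and $\gamma I\preceq\nabla^2F(\bt)\preceq L_1I$ for all $\bt$, where $\gamma>0$.
\end{assumption}

\begin{assumption}[Finite variance at the optimum]\label{ass:var}
We have $\E\,\varepsilon(\bt;\bx)=0$ for all $\bt$, and $\sigma_1^2:=\E\|\bg\|_2^2<\infty$.
\end{assumption}

\begin{assumption}[Lipschitz noise]\label{ass:noise}
For all $\bt_1,\bt_2$, $\|\varepsilon(\bt_1;\bx)-\varepsilon(\bt_2;\bx)\|_{L^2}\le L_2\|\bt_1-\bt_2\|_2$.
\end{assumption}

\begin{assumption}[Smooth Hessian and fourth moments]\label{ass:hess}
(a) For all $\bt$, $\|\nabla^2f(\bt;\bx)-H\|_{L^2}\le L_3\|\bt-\ts\|_2$.
(b) We have $\E\|\bg\|_2^4\le l_4^4$ and $\E\|H\|_2^4\le L_4^4$.
\end{assumption}

Let $L_5$ be any constant such that $\|\nabla f(\bt_1;\bx)-\nabla f(\bt_2;\bx)\|_{L^2}\le L_5\|\bt_1-\bt_2\|_2$ for all $\bt_1,\bt_2$.
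One can always take $L_5^2=L_1^2+L_2^2$.

\begin{remark}
The difference quotients of $\varepsilon(\cdot;\bx)$ in a direction $\bw$ are centered and have $L^2$ norm at most $L_2\|\bw\|_2$.
Uniform integrability and Fatou's lemma therefore give
\begin{equation}\label{eq:hessnoise}
\E\nabla^2f(\bt;\bx)=\nabla^2F(\bt),\qquad
\|(\nabla^2f(\bt;\bx)-\nabla^2F(\bt))\bw\|_{L^2}\le L_2\|\bw\|_2.
\end{equation}
\end{remark}

\begin{theorem}[Error of the plug-in estimator]\label{thm:plug}
Let Assumptions \ref{ass:convex}--\ref{ass:hess} and \eqref{eq:step} hold.
Take $0<\delta\le\lambda_{\min}(A)$ and $\delta'=L_4^2$, and suppose that $\kappa:=2\delta-\eta L_4^2>0$.
Put $C_p=\max\{\sigma_1/\gamma,L_3,\sqrt{L_4},l_4,\sqrt{L_5}\}$.
Then, for $t>B$,
\begin{equation}\label{eq:main}
\E\|\Sigma-\widetilde\Sigma_t\|_F\le c\,\frac{C_p^4+\sqrt p\,\|S\|_FC_p^2}{\sqrt t}+\cO\Bigl(\frac{\log t}{t}\Bigr),
\end{equation}
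where $c$ depends only on $\delta$ and $\kappa$.
In particular, \eqref{eq:original} holds for all $t>B$, and for all large $t$ it holds with the constant $3c$.
\end{theorem}

\begin{remark}
Theorem 1 of \citet{luo2022} asserts \eqref{eq:original} for $\delta<\lambda_{\min}(A)$, $\delta'=L_4^2$,
\[
\eta<\min\left\{\frac{c_1\gamma}{L_2^2},\ \frac{c_1}{L_1},\ \frac{c_1\gamma^{1/3}}{L_4^{4/3}},\ \frac{2\delta}{L_4^2}\right\}
\quad\text{and}\quad B=\left\lceil\frac{c_2}{\gamma\eta}\right\rceil,
\]
with some constants $c_1,c_2$.
The maximum defining their $C_p$ has one more entry, and the constant in their proof also depends on $\delta$ and $\kappa$.
So Theorem \ref{thm:plug} contains their statement, with $c_1=1/6$ and $c_2=8$, and it does not need the third restriction on $\eta$.

The bound \eqref{eq:main} can be smaller than \eqref{eq:original}.
In linear regression with standard Gaussian design and noise, $C_p$ and $\|S\|_F$ are of order $\sqrt p$.
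With $\delta$ and $\kappa$ bounded below, the leading term is of order $p^2/\sqrt t$ in place of $p^{5/2}/\sqrt t$.
\end{remark}

We prove Theorem \ref{thm:plug} in Appendix \ref{app:plug}.
By Slutsky's theorem and the asymptotic normality in Theorem \ref{thm:free} below, it yields the usual confidence intervals.

\begin{corollary}[Confidence intervals]
In the setting of Theorem \ref{thm:plug}, suppose that $\Sigma_{j,j}>0$, and let $z_{q/2}$ be the upper $q/2$ quantile of $\mathcal{N}(0,1)$.
The probability that $(\hth_t)_j\pm z_{q/2}|(\widetilde\Sigma_t)_{j,j}/t|^{1/2}$ covers $\ts_j$ tends to $1-q$.
\end{corollary}

\section{The Hessian-free Estimator and Its Limiting Distribution}\label{sec:free}
This section treats the second theorem of \citet{luo2022}, which uses only the iterates.

\subsection{The Hessian-free Estimator}
The random-scaling estimator is
\[
V_t=\frac1{t^2}\sum_{i=1}^ti^2(\hth_i-\hth_t)(\hth_i-\hth_t)^T.
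\]
For a direction $\bw$, the limit in law of $\bw^TV_t\bw$ is a random multiple of $\bw^T\Sigma\bw$.
The unknown factor cancels when $V_t$ is used to studentize the estimation error.

\subsection{Limit of the Random-Scaling Quantity}

\begin{theorem}\label{thm:free}
Let Assumptions \ref{ass:convex}--\ref{ass:noise}, Assumption \ref{ass:hess}(a) and \eqref{eq:step} hold.
Then $\sqrt t(\hth_t-\ts)\stackrel{d}{\to}\mathcal{N}(0,\Sigma)$.
For every $\bw$ with $\bw^T\Sigma\bw>0$,
\[
\frac{\sqrt t\,\bw^T(\hth_t-\ts)}{\sqrt{\bw^TV_t\bw}}\stackrel{d}{\to}\frac{W_1}{\sqrt{\int_0^1(W_r-rW_1)^2dr}},
\]
where $W$ is a standard Wiener process.
\end{theorem}
We prove Theorem \ref{thm:free} in Appendix \ref{app:free}.

\begin{remark}
Since $\Sigma\succeq A^{-1}SA^{-1}$, every $\bw\ne0$ is allowed when $S$ is nonsingular.
The original statement has no positivity condition, but its proof uses one, and some such condition is necessary.
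For example, take $f(\bt;\bx)=\|\bt\|_2^2/2$ and $\bw^T\hth_0\neq0$.
The numerator then decays geometrically and the denominator is of order $1/t$, so the ratio tends to zero.
\end{remark}

\section{Discussion and Future Direction}\label{sec:disc}
We have derived both theorems of \citet{luo2022} directly from the recursion \eqref{eq:algo}.
The proof of Theorem \ref{thm:plug} uses the algorithm only through Proposition \ref{prop:mse}.
It therefore applies to any adapted sequence of estimates with the same mean-square bound.

Two questions remain.
We have not shown that the dependence on $p$ in \eqref{eq:main} is sharp.
Also, Theorem \ref{thm:free} comes with no rate, because its proof uses uniform integrability.
Under higher moments, it may be possible to make that step quantitative.

\appendix

\section{Proof for Proposition \ref{prop:mse}}\label{app:mse}
We work with the rescaled gradient estimate, its error, and the sum of their second moments:
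\[
\bu_t=t\bm v_t,\qquad M_t=\bu_t-t\nabla F(\hth_{t-1}),\qquad \Phi_t=\E\|\bu_t\|_2^2+\E\|M_t\|_2^2.
\]

\begin{proof}
Write $a=\gamma\eta\in(0,1]$, $G_t=\E\|\nabla F(\hth_t)\|_2^2$ and $\varepsilon_t(\cdot)=\varepsilon(\cdot;\bx_t)$.
Strong convexity gives the first inequality, $\gamma^2\E\|\hth_t-\ts\|_2^2\le G_t$.

Let $t\ge B$, so that $t(\hth_t-\hth_{t-1})=-\eta\bu_t$.
Then
\[
\bz_t:=M_t+t\nabla F(\hth_t)=\bu_t+t\bigl[\nabla F(\hth_t)-\nabla F(\hth_{t-1})\bigr]=(I-\eta\bar A_t)\bu_t,
\]
where $\bar A_t$ is the average of $\nabla^2F$ over the segment from $\hth_{t-1}$ to $\hth_t$.
Hence
\begin{equation}\label{eq:z}
\|\bz_t\|_2\le(1-a)\|\bu_t\|_2,\qquad t^2G_t=\E\|\bz_t-M_t\|_2^2\le2\Phi_t.
\end{equation}
In these variables, the update \eqref{eq:algo} reads
\begin{equation}\label{eq:rec}
\bu_{t+1}=\bz_t+\nabla F(\hth_t)+\bm\xi_{t+1},\qquad M_{t+1}=M_t+\bm\xi_{t+1},
\end{equation}
where
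\[
\bm\xi_{t+1}=\varepsilon_{t+1}(\ts)+\bigl[\varepsilon_{t+1}(\hth_t)-\varepsilon_{t+1}(\ts)\bigr]+t\bigl[\varepsilon_{t+1}(\hth_t)-\varepsilon_{t+1}(\hth_{t-1})\bigr]
\]
has mean zero given $\cF_t$.
Assumptions \ref{ass:var} and \ref{ass:noise} and the condition $6L_2^2\le\gamma/\eta$ give
\[
2\E\|\bm\xi_{t+1}\|_2^2\le6\sigma_1^2+\frac{6L_2^2}{\gamma^2}G_t+6\eta^2L_2^2\,\E\|\bu_t\|_2^2\le6\sigma_1^2+\frac{G_t}{a}+a\,\E\|\bu_t\|_2^2.
\]
By \eqref{eq:z} and the convexity of the square,
\[
\E\|\bz_t+\nabla F(\hth_t)\|_2^2\le(1-a)\E\|\bu_t\|_2^2+\frac{G_t}{a}.
\]
By \eqref{eq:rec}, $\Phi_{t+1}$ is the sum of the last two left-hand sides and $\E\|M_t\|_2^2$.
Therefore
\begin{equation}\label{eq:potential}
\Phi_{t+1}\le\Phi_t+\frac{2G_t}{a}+6\sigma_1^2\le\Bigl(1+\frac{4}{at^2}\Bigr)\Phi_t+6\sigma_1^2.
\end{equation}
The product of the factors $1+4/(at^2)$ over all $t\ge B$ is at most $e^{8/(aB)}<3$.
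So $\Phi_t\le3\Phi_B+18(t-B)\sigma_1^2$.

The burn-in period gives $\bu_B=\sum_{i=1}^B\nabla f(\hth_0;\bx_i)$ and $M_B=\sum_{i=1}^B\varepsilon_i(\hth_0)$.
Since $4L_2^2/\gamma^2\le1/a\le B$,
\[
\Phi_B=B^2G_0+2B\,\E\|\varepsilon_1(\hth_0)\|_2^2\le B^2G_0+4B\Bigl(\sigma_1^2+\frac{L_2^2}{\gamma^2}G_0\Bigr)\le2B^2G_0+4B\sigma_1^2.
\]
Thus $\Phi_t\le6B^2G_0+18t\sigma_1^2$, and \eqref{eq:z} finishes the proof.
\end{proof}

\section{Ancillary Lemmas and Proof for Theorem \ref{thm:plug}}\label{app:plug}
We drop the subscript $t$ from the estimators.
Jensen's inequality and the condition $\eta L_4^2<2\delta$ give
\begin{equation}\label{eq:basic}
\delta\le\|A\|_2\le L_4,\qquad\|P\|_2\le L_4^2,\qquad\|S\|_F\le l_4^2,\qquad\eta\le2/L_4\le2/\delta.
\end{equation}

\subsection{Lemmas}
The first lemma reduces the theorem to the errors of the three sample averages.

\begin{lemma}[Deterministic error bound]\label{lem:lip}
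In the setting of Theorem \ref{thm:plug}, on every sample path,
\[
\|\widetilde\Sigma-\Sigma\|_F\le\frac{2}{\delta\kappa}\|\widehat S-S\|_F+\frac{4\|S\|_F}{\delta\kappa^2}\bigl(4\|\widehat A-A\|_2+\eta\|\widehat P-P\|_2\bigr).
\]
\end{lemma}

\begin{proof}
Put $\bm s=\VEC(S)$, $\widehat{\bm s}=\VEC(\widehat S)$ and
\[
J=A^{-1}\otimes I+I\otimes A^{-1}-\eta I,\qquad K=A\otimes I+I\otimes A-\eta P.
\]
Define $\widetilde J,\widetilde K$ in the same way from $\widetilde A,\widetilde P$.
We have $A,\widetilde A\succeq\delta I$ and $P,\widetilde P\preceq L_4^2I$, so $K,\widetilde K\succeq\kappa I$ and $\|\widetilde J\|_2\le\max(2/\delta,\eta)=2/\delta$.
By \eqref{eq:sigma} and \eqref{eq:estimator}, $\VEC(\Sigma)=JK^{-1}\bm s$ and $\VEC(\widetilde\Sigma)=\widetilde J\widetilde K^{-1}\widehat{\bm s}$.
Hence
\begin{equation}\label{eq:identity}
\VEC(\widetilde\Sigma-\Sigma)=\widetilde J\widetilde K^{-1}(\widehat{\bm s}-\bm s)+\widetilde J\widetilde K^{-1}(K-\widetilde K)K^{-1}\bm s+(\widetilde J-J)K^{-1}\bm s.
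\end{equation}
Thresholding at most doubles an error.
Indeed, Weyl's inequality gives
\[
\|\widetilde A-\widehat A\|_2=(\delta-\lambda_{\min}(\widehat A))_+\le\|\widehat A-A\|_2,
\]
and likewise $\|\widetilde P-\widehat P\|_2=(\lambda_{\max}(\widehat P)-L_4^2)_+\le\|\widehat P-P\|_2$.
Using also $\widetilde A^{-1}-A^{-1}=\widetilde A^{-1}(A-\widetilde A)A^{-1}$ and $\kappa\le2\delta$, we get
\[
\|\widetilde K-K\|_2\le4\|\widehat A-A\|_2+2\eta\|\widehat P-P\|_2,\qquad
\|\widetilde J-J\|_2\le\frac{4}{\delta^2}\|\widehat A-A\|_2\le\frac{8}{\delta\kappa}\|\widehat A-A\|_2.
\]
Taking norms in \eqref{eq:identity} proves the lemma.
\end{proof}

The second lemma serves only to track the dimension.
For fixed $p$, the variance formula for a sample mean can be used in its place.

\begin{lemma}[Sample means of matrices]\label{lem:average}
If $X_1,\ldots,X_n$ are i.i.d.\ square-integrable symmetric $d\times d$ matrices, then
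$\E\|\frac1n\sum_iX_i-\E X_1\|_2\le3d^{1/4}\|X_1\|_{L^2}/\sqrt n$.
\end{lemma}

\begin{proof}
Let $X_i'$ be independent copies, let $\epsilon_i$ be independent random signs, and put $Z=\sum_i\epsilon_iX_i$.
By Jensen's inequality and symmetry,
\[
\E\Bigl\|\sum_i(X_i-\E X_i)\Bigr\|_2\le\E\Bigl\|\sum_i\epsilon_i(X_i-X_i')\Bigr\|_2\le2\E\|Z\|_2.
\]
When $\tr Z^4$ is averaged over the signs, a term survives only if its four indices are equal in pairs.
There are three pairings, and each such term is at most $d\|X_i\|_2^2\|X_j\|_2^2$.
So $\E_\epsilon\|Z\|_2^4\le\E_\epsilon\tr Z^4\le3d(\sum_i\|X_i\|_2^2)^2$.
Jensen's inequality now gives $\E\|Z\|_2\le(3d)^{1/4}\sqrt n\,\|X_1\|_{L^2}$, and $2\cdot3^{1/4}<3$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:plug}}
\begin{proof}
Let $n=t-B$ and $r_i=\|\hth_{i-1}-\ts\|_{L^2}$, and let $R_t$ denote any term that is $\cO(\log t/t)$.
Proposition \ref{prop:mse} gives $r_i\le6C_p/\sqrt{i-1}+\cO(1/i)$ for $i>B$.
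Therefore
\[
\Avg r_i\le12C_p/\sqrt n+R_t,\qquad\Avg r_i^2=R_t.
\]
Put $\bg_i=\nabla f(\ts;\bx_i)$ and $H_i=\nabla^2f(\ts;\bx_i)$.
Since $\bx_i$ is independent of $\hth_{i-1}$, we have $\|\widehat{\bg}_i-\bg_i\|_{L^2}\le L_5r_i$ and $\|\widehat H_i-H_i\|_{L^2}\le L_3r_i$.
Note that $\VEC(\bg\bg^T)=\bg\otimes\bg$, and that vectors or matrices $X,Y$ satisfy
\[
\|Y\otimes Y-X\otimes X\|_2\le2\|X\|_2\|Y-X\|_2+\|Y-X\|_2^2.
\]
With the Cauchy--Schwarz inequality, this bounds the cost of replacing $(\widehat{\bg}_i,\widehat H_i)$ by $(\bg_i,H_i)$ in the three averages.
After the replacement they are i.i.d.\ averages.
We use the variance formula in the Frobenius norm for $S$, and Lemma \ref{lem:average} with $d\le p^2$ for $A$ and $P$:
\begin{align*}
\E\|\widehat S-S\|_F&\le\frac{l_4^2}{\sqrt n}+\Avg\bigl(2l_4L_5r_i+L_5^2r_i^2\bigr)\le\frac{C_p^2+24C_p^4}{\sqrt n}+R_t,\\
\E\|\widehat A-A\|_2&\le\frac{3\sqrt p\,L_4}{\sqrt n}+\Avg\bigl(L_3r_i\bigr)\le\frac{15\sqrt p\,C_p^2}{\sqrt n}+R_t,\\
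\E\|\widehat P-P\|_2&\le\frac{3\sqrt p\,L_4^2}{\sqrt n}+\Avg\bigl(2L_4L_3r_i+L_3^2r_i^2\bigr)\le\frac{27\sqrt p\,L_4C_p^2}{\sqrt n}+R_t.
\end{align*}
By \eqref{eq:basic}, $\eta L_4\le2$ and $C_p^2\le C_p^4/\delta$.
Also $1/\sqrt n=1/\sqrt t+R_t$.
Lemma \ref{lem:lip} then gives
\[
\E\|\widetilde\Sigma-\Sigma\|_F\le\frac{48+2/\delta}{\delta\kappa}\cdot\frac{C_p^4}{\sqrt t}+\frac{456}{\delta\kappa^2}\cdot\frac{\sqrt p\,\|S\|_FC_p^2}{\sqrt t}+R_t,
\]
which is \eqref{eq:main}.
Since $\|S\|_F\le C_p^2$, the leading term of \eqref{eq:main} is at most $2c\sqrt p\,C_p^4/\sqrt t$.
Together with $R_t=o(1/\sqrt t)$, this gives \eqref{eq:original}.
\end{proof}

\section{A Preliminary Result for Proving Theorem \ref{thm:free}}\label{app:prelim}
This section approximates $t(\hth_t-\ts)$ by a martingale with stationary increments.
We need one classical limit theorem.

\begin{lemma}[{\citealp[Theorem 18.3]{billingsley1999}}]\label{lem:fclt}
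Let $Z_t$ be the partial sums of a stationary ergodic sequence of real martingale differences with variance $\tau^2<\infty$.
Then $(Z_{\lfloor rt\rfloor}/\sqrt t)_{r\in[0,1]}$ converges in law to $\tau W$ in the Skorokhod space $D[0,1]$.
\end{lemma}

In this lemma, $Z_t^2/t$ converges in law to a variable with the same mean, so it is uniformly integrable.
We also use the following elementary fact twice:
\begin{equation}\label{eq:ui}
\E[b_tY_t]\to0\quad\text{if $(Y_t)$ is uniformly integrable, $(b_t)$ is bounded, and $b_t\stackrel{p}{\to}0$.}
\end{equation}

\begin{proposition}[Martingale approximation]\label{prop:approx}
In the setting of Theorem \ref{thm:free}, there is a stationary ergodic sequence of martingale differences $\bm\nu_i$ with covariance $A\Sigma A$ such that $N_t=\sum_{i=1}^t\bm\nu_i$ satisfies
\[
\|t(\hth_t-\ts)+A^{-1}N_t\|_{L^2}=o(\sqrt t).
\]
\end{proposition}

\begin{proof}
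We keep the notation of Appendix \ref{app:mse}, and write $\bg_t,H_t$ for $\bg,H$ at the sample $\bx_t$.
Put $\rho^2=(1-a)^2+\eta^2L_2^2\le1-5a/6<1$.
By \eqref{eq:hessnoise}, for all $\bt$ and $\bw$,
\begin{equation}\label{eq:contract}
\|(I-\eta\nabla^2f(\bt;\bx))\bw\|_{L^2}\le\rho\|\bw\|_2.
\end{equation}

\textbf{The stationary sequence.}
Extend the samples to an i.i.d.\ sequence indexed by $\mathbb{Z}$, and put $D_t=I-\eta H_t$.
By \eqref{eq:contract}, the series $\by_t=\sum_{k\ge0}D_t\cdots D_{t-k+1}\bg_{t-k}$ converges in $L^2$.
It is centered and satisfies $\by_t=D_t\by_{t-1}+\bg_t$.
Since $\by_{t-1}$ is centered and independent of $\bx_t$, the matrix $\eta^2\E[\by_t\by_t^T]$ is a fixed point of $X\mapsto\E[D_tXD_t]+\eta^2S$.
This map contracts the operator norm by $\rho^2$, by \eqref{eq:contract} and Cauchy--Schwarz.
Its fixed point equation is the equation for $\Lambda$ in \eqref{eq:sigma}.
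So that equation has the unique solution $\Lambda=\eta^2\E[\by_t\by_t^T]$.
The martingale differences
\[
\bm\nu_t:=\by_t-\E[\by_t\mid\cF_{t-1}]=\bg_t-\eta(H_t-A)\by_{t-1}
\]
thus have covariance $S+\E[(H-A)\Lambda(H-A)]=A\Sigma A$.
They are stationary and ergodic, because $\bm\nu_t$ is a fixed function of $(\bx_t,\bx_{t-1},\ldots)$.

\textbf{Comparison of $\bu_t$ with $\by_t$.}
For $t\ge B$, let $\bar D_{t+1}$ be the average of $I-\eta\nabla^2f(\cdot;\bx_{t+1})$ over the segment from $\hth_{t-1}$ to $\hth_t$.
The Hessian is almost surely integrable on this segment by Assumption \ref{ass:hess}(a).
So \eqref{eq:algo} gives $\bu_{t+1}=\bar D_{t+1}\bu_t+\widehat{\bg}_{t+1}$, and
\[
\bu_{t+1}-\by_{t+1}=\bar D_{t+1}(\bu_t-\by_t)+(\bar D_{t+1}-D_{t+1})\by_t+(\widehat{\bg}_{t+1}-\bg_{t+1}).
\]
We bound the three terms by conditioning on $\cF_t$.
By \eqref{eq:contract}, the first has $L^2$ norm at most $\rho\|\bu_t-\by_t\|_{L^2}$.
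By \eqref{eq:contract} and Assumption \ref{ass:hess}(a), the second has second moment at most $\E[b_t\|\by_t\|_2^2]$, where
\[
b_t=\min\Bigl\{4,\ \eta^2L_3^2\max_{i\in\{t-1,t\}}\|\hth_i-\ts\|_2^2\Bigr\}.
\]
This expectation tends to zero by Proposition \ref{prop:mse}, the stationarity of $\by_t$, and \eqref{eq:ui}.
The third term has $L^2$ norm at most $L_5\|\hth_t-\ts\|_{L^2}\to0$.
Hence $\|\bu_{t+1}-\by_{t+1}\|_{L^2}\le\rho\|\bu_t-\by_t\|_{L^2}+o(1)$, and so $\|\bu_t-\by_t\|_{L^2}\to0$.

\textbf{Return to the iterates.}
By \eqref{eq:rec}, for $t>B$ the difference $\bm\xi_t-\bm\nu_t$ equals $\bu_t-\by_t$ minus its conditional mean given $\cF_{t-1}$.
It therefore tends to zero in $L^2$, and the orthogonality of martingale differences gives $\|M_t-N_t\|_{L^2}^2=o(t)$.
Also $\|\bz_t\|_{L^2}\le\|\bu_t\|_{L^2}=\cO(1)$.

Let $A_t$ be the average of $\nabla^2F$ over the segment from $\ts$ to $\hth_t$.
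Then $A_t\succeq\gamma I$, $A_t\stackrel{p}{\to}A$, and $tA_t(\hth_t-\ts)=t\nabla F(\hth_t)=\bz_t-M_t$.
Hence
\[
t(\hth_t-\ts)+A^{-1}N_t=A_t^{-1}(\bz_t+N_t-M_t)+(A^{-1}-A_t^{-1})N_t.
\]
The first term is $o(\sqrt t)$ in $L^2$.
So is the second, by \eqref{eq:ui}, since Lemma \ref{lem:fclt} applied to each coordinate shows that $\|N_t\|_2^2/t$ is uniformly integrable.
\end{proof}

\section{Proof for Theorem \ref{thm:free}}\label{app:free}
\begin{proof}
Fix $\bw$, and put $\tau^2=\bw^T\Sigma\bw$, $Z_i=-\bw^TA^{-1}N_i$ and $X_t(r)=Z_{\lfloor rt\rfloor}/\sqrt t$.
By Lemma \ref{lem:fclt}, $X_t\stackrel{d}{\to}\tau W$.
By Proposition \ref{prop:approx}, the errors $\Delta_i=i\bw^T(\hth_i-\ts)-Z_i$ satisfy $\E\Delta_i^2=o(i)$.
Thus
\[
\sqrt t\,\bw^T(\hth_t-\ts)=X_t(1)+o_p(1),
\]
and asymptotic normality follows from the Cram\'er--Wold device.

Next, $i\bw^T(\hth_i-\hth_t)=(Z_i-\frac itZ_t)+(\Delta_i-\frac it\Delta_t)$.
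By the triangle inequality in $\mathbb{R}^t$, deleting the $\Delta$ terms changes $\sqrt{\bw^TV_t\bw}$ by at most
$t^{-1}(\sum_{i\le t}\Delta_i^2)^{1/2}+|\Delta_t|/\sqrt t=o_p(1)$.
What remains is the $L^2[0,1]$ norm of $r\mapsto X_t(r)-\frac{\lfloor rt\rfloor}{t}X_t(1)$.
Replacing $\lfloor rt\rfloor/t$ by $r$ changes this norm by at most $|X_t(1)|/t$.
Therefore
\[
\sqrt{\bw^TV_t\bw}=\Bigl(\int_0^1(X_t(r)-rX_t(1))^2dr\Bigr)^{1/2}+o_p(1).
\]
By the continuous mapping theorem, the numerator and the denominator converge jointly in law to $\tau W_1$ and $\tau(\int_0^1(W_r-rW_1)^2dr)^{1/2}$.
If $\tau>0$, the second limit is almost surely positive, and $\tau$ cancels in the ratio.
\end{proof}

\section{Comparison of Our Proofs with the Original Ones}\label{app:compare}

\subsection{Plug-in Estimator Comparison}
\citet{luo2022} quote the mean-square bound from \citet{li2022root}.
Here it follows from the single recursion \eqref{eq:potential}.
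They then bound the errors of $\widetilde A_t$, $\widetilde A_t^{-1}$, $\widetilde\Lambda_t$ and $\widetilde\Sigma_t$ in turn.
This takes two exceptional events, a local perturbation lemma for the inverse, an eigenbasis analysis of the perturbed Lyapunov equation, and a separate bound on $\Lambda$.
The identity \eqref{eq:identity} replaces all of these steps.

The original proof also treats $\E\|\cdot\|_2^2$ as additive over independent centered matrices.
This fails for the operator norm.
Two independent $p\times p$ diagonal matrices of random signs have $\E\|X_1+X_2\|_2^2=4(1-2^{-p})$, although each has norm one.
The step is harmless for fixed $p$, and Lemma \ref{lem:average} shows that the stated dependence on $p$ is correct as well.

\subsection{Hessian-free Estimator Comparison}
The original proof draws several intermediate estimates, including a Lindeberg condition, from the proof of asymptotic normality in \citet{li2022root}.
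It also needs the remainders to be small uniformly in time.
Our comparison sequence is stationary, so there is no Lindeberg condition to check.
Since $V_t$ is an average of squares, a mean-square bound at each time is enough.

\end{document}
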